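# A Two-dimensional Newton Step which Avoids Saddle Points, and the Barrier at Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Can a method which uses the Hessian only through the unmodified Newton equation converge rapidly to minimizers without also being drawn to saddle points? We show that it can, by stopping just short of the Newton point in the plane of the Newton and steepest descent vectors. The iteration is deterministic, has no memory and solves one linear system per step. If the Hessian is bounded and locally Lipschitz then, for all but countably many values of a step-length parameter, it avoids nondegenerate saddles from almost every starting point. Near a nondegenerate minimizer it reduces an error $r$ to $O(r^2\ln^2(1/r))$. For $C^4$ functions the logarithmic factor can be replaced by any factor which tends to infinity.

We then show that the factor cannot be bounded. Take any memoryless method which has no access to the inertia and builds its step from the gradient by $k$ Hessian products or solves. Small shifts and arbitrary searches in the resulting subspace are allowed. Suppose it is Q-quadratically convergent, with constants uniform over the usual classes of strongly convex functions. Then, in every dimension $n\ge 4k+9$, there is an open set of functions on which a nondegenerate saddle attracts an open set of starting points.

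## 1 Introduction

We are concerned with minimizing a function $f$ on $\mathbb R^n$ whose gradient is $g$ and whose Hessian is $G$. A stationary point is *nondegenerate* if $G$ is nonsingular there. The Newton correction $p=-G^{-1}g$ converges quadratically to every such point, whether or not it is a minimizer. Existing responses to this difficulty fall into four groups.

*(i)* A direction of negative curvature can be computed, either from a factorization (Moré & Sorensen (1979)) or from a randomized Lanczos process (Royer et al (2020)).

*(ii)* The signs of the negative eigenvalues of $G$ can be reversed, as in Paternain et al (2019) and Truong et al (2020). This combines fast local convergence with repulsion from saddles, at the price of a spectral decomposition.

*(iii)* Methods based on gradients alone avoid strict saddles from almost every starting point. See Lee et al (2019), Castera (2021) and Muşat & Boumal (2025). These results come with no superlinear rate.

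*(iv)* The step can be safeguarded using only the curvature observed along computed directions. Powell's (1970) dogleg combines a Newton-like step with $-g$. Chiang & Zavala (2016) replace an inertia test by a curvature test along the step. Bartholomew-Biggs (2003) keeps the unmodified $p$, even when $G$ is indefinite, and searches the plane of $p$ and $-g$. The guarantees for these methods concern stationarity only.

Bartholomew-Biggs shows by example that his step can descend past a saddle. He also points out a plane of starting points from which his algorithms stop at one. Steepest descent fails on such null sets too, so it is natural to ask whether a method of type *(iv)* can be as reliable as those of type *(iii)* and still converge like Newton's method.

We answer this for methods without memory. Theorem 1 gives a method in the plane of $p$ and $-g$ which avoids nondegenerate saddles almost surely and is R-quadratically convergent. It needs a bound on $\|G\|$ and a generic step length. We know of no earlier method with both properties which uses only function values, $g$ and the unmodified $p$. Theorem 2 shows that, in high enough dimension, uniform Q-quadratic convergence rules out such avoidance throughout the class of methods defined in section 3.3. It is similar in spirit to McMullen's (1987) obstruction for purely iterative root-finding, although the proofs are unrelated.

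Section 2 motivates the step and section 3 gives the algorithm and the class of methods. The two theorems are proved in sections 4 and 5, and their limitations are discussed in section 6.

## 2 The two-dimensional step

### 2.1 A worked example

Consider $f(x)=(x_1^2+2x_2^2-x_3^2)/2$ at $x=(1,1,t)^T$. Here $p=-x$ and $g=(1,2,-t)^T$, so that

$$p^TGp=3-t^2,\qquad (p^TGp)(g^TGg)-(p^TGg)^2=2-22t^2 .$$

If $t^2<1/11$ then $f$ is strictly convex on the plane of $p$ and $g$, and its minimizer in that plane is the saddle at the origin. The same is true on an open cone of points $x$.

The subproblem of Bartholomew-Biggs (2003) minimizes the quadratic model on a curve in this plane. For unit radius the curve passes through $x+p$. Hence, if the subproblem is solved exactly and a unit step is tried first, both of his algorithms move from any point of the cone straight to the saddle.

### 2.2 Stopping short of the Newton point

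Fix a step length $\alpha>0$ and write

$$N(x)=x+p,\qquad Y(x)=x-\alpha g,\qquad \Phi(x)=(1-\theta)N(x)+\theta Y(x). \tag{2.1}$$

The point $\Phi(x)$ lies on a segment like the second leg of Powell's dogleg. In the example, with $\alpha=1/4$,

$$\Phi(x)=\theta\,(3x_1/4,\ x_2/2,\ 5x_3/4)^T .$$

The factor $\theta$ controls the distance from the stationary point, but the *direction* of $x$ evolves exactly as under steepest descent. From $(1,1,0.01)^T$ the value of $f$ becomes negative at the tenth step, however small the positive values of $\theta$ may be.

For a general function, $N(x)$ misses the stationary point by $O(\|g\|^2)$, while the damping term has size about $\theta\|g\|$. The damping therefore determines the new direction when $\theta/\|g\|$ is large. We shall see that this ratio must, and need only, tend to infinity.

## 3 Algorithmic considerations

### 3.1 Choosing θ

We take $\theta=\vartheta(\|g\|)$, where $\vartheta:(0,\infty)\to(0,1]$ is continuously differentiable and nondecreasing. For small $t$ we require

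$$\vartheta(t)=t\,\omega(\ln(1/t)),\qquad \omega(L)\to\infty,\qquad L\omega'(L)/\omega(L)\ \text{bounded as } L\to\infty . \tag{3.1}$$

Thus $\omega$ grows at most polynomially and $\vartheta(t)\to0$ as $t\to0$. One choice is $\omega(L)=L^2$. Arbitrarily slow growth is also allowed, because any function tending to infinity eventually dominates some $\omega\to\infty$ with $0\le L\omega'\le1$.

### 3.2 The algorithm

**Algorithm A** (one iteration)

```
if g = 0 then stop
set y = x − αg
if G is singular then
    set x⁺ = y
else
    solve Gp = −g and set θ = ϑ(‖g‖)
    set x̂ = x + (1−θ)p − θαg
    if f(x̂) < f(y) then set x⁺ = x̂, else set x⁺ = y
end if
```

### 3.3 Purely iterative methods

Let $M$ be a bound on $\|G\|$, which may be known to the method. A *purely iterative method of depth $k$* obtains $x^+$ from $x$ as follows.

- It starts with the subspace spanned by $g$.
- Up to $k$ times, it chooses $v$ in the current subspace and adjoins either $Gv$ or $(G+\lambda I)^{-1}v$. It is told if the matrix is singular. Shifts obey $|\lambda|\le\Lambda(\|g\|)$ for a fixed function with $\Lambda(t)\to0$ as $t\to0$.
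- At any stage it may inspect $f$, without limit, on $x$ plus the current subspace.
- It selects $x^+$ in $x$ plus the final subspace.

Each choice may be any function of $x$ and of the information gathered during this iteration. The definition covers exact and inexact line searches, plane searches, and Levenberg–Marquardt steps whose shift vanishes with $g$. Algorithm A has depth 1.

We call such a method *quadratically convergent* if for all $m,H>0$ there are $C,\delta>0$ such that

$$\|x^+-x^*\|\le C\|x-x^*\|^2\quad\text{whenever }\|x-x^*\|\le\delta , \tag{3.2}$$

for every $f$ with $mI\preceq G\preceq MI$, an $H$-Lipschitz Hessian and minimizer $x^*$. Newton's method satisfies (3.2) with $C=H/(2m)$.

## 4 Convergence of Algorithm A

**Assumption 1** The Hessian of $f$ is locally Lipschitz, $\|G\|\le M$ on $\mathbb R^n$, and $0<\alpha<1/M$.

**Assumption 2** Either $\omega(L)/L\to\infty$, or $f$ is four times continuously differentiable.

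Derivatives of locally Lipschitz maps are understood to exist almost everywhere. Bounds on them give Lipschitz bounds along segments.

**Lemma 1** Under Assumption 1, every iteration satisfies $f(x^+)\le f(x)-\alpha\|g\|^2/2$. Suppose also that $G\succeq mI$ and that $G$ is $H$-Lipschitz near a minimizer $x^*$. Then, for small $r=\|x-x^*\|$,

$$\|x^+-x^*\|\le r\,\vartheta(Mr)+\frac{H}{2m}r^2 . \tag{4.1}$$

**Proof**
The first claim follows from $f(x^+)\le f(Y(x))$ and $\alpha M<1$.

Near $x^*$ we have $\|g\|\le Mr$ and

$$\|N(x)-x^*\|\le Hr^2/(2m),\qquad (1-\alpha M)r\le\|Y(x)-x^*\|\le r .$$

Hence $\Phi(x)$ satisfies the bound (4.1), which is $o(r)$. It follows that $f(\Phi(x))-f(x^*)=o(r^2)$, whereas $f(Y(x))-f(x^*)\ge m(1-\alpha M)^2r^2/2$. So $x^+=\Phi(x)$. ∎

Write $L_j=\ln(1/r_j)$ for the successive errors. Then (4.1) gives $L_{j+1}\ge2L_j(1-O(L_j^{-1}\ln L_j))$. The $L_j$ grow at least geometrically, so the product of the bracketed factors converges to a positive limit. Thus $L_j\ge c2^j$ for some $c>0$, and convergence is R-quadratic.

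The next lemma says that no set of positive measure is collapsed by an iteration. The idea of securing this property through a generic step length is used for gradient descent by Muşat & Boumal (2025).

**Lemma 2** Under Assumption 1, for all but countably many $\alpha$, the preimage of every null set under $x\mapsto x^+$ is null.

**Proof**
It suffices to treat $Y$ and $\Phi$ separately. The map $Y$ has a Lipschitz inverse because $\alpha M<1$, which settles its case.

The map $\Phi$ is locally Lipschitz on the open set where $g\ne0$ and $G$ is nonsingular. Wherever $p$ is differentiable, its Jacobian is

$$D\Phi=J-\alpha\Big(\theta I+\vartheta'(\|g\|)\frac{gg^T}{\|g\|}\Big)G ,$$

with $J$ independent of $\alpha$. The matrix multiplying $\alpha$ is nonsingular, since $\theta>0$ and $\vartheta'\ge0$. So $\det D\Phi$ is a polynomial of degree exactly $n$ in $\alpha$, and each point lies in at most $n$ of the sets $Z_\alpha=\{\det D\Phi=0\}$.

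Within any ball, the measures of distinct $Z_\alpha$ therefore sum to at most $n$ times the volume of the ball. Hence only countably many $Z_\alpha$ have positive measure.

For any other $\alpha$, let $S$ be a null Borel set. The area formula (Evans & Gariepy (1992)) gives

$$\int_{\Phi^{-1}(S)}|\det D\Phi|\,dx=\int_S\#\Phi^{-1}(y)\,dy=0 ,$$

and so $\Phi^{-1}(S)$ is null. ∎

We now work near a nondegenerate saddle, placed at the origin. Put $A=G(0)$ and $B=I-\alpha A$. Let $x_+$ and $x_-$ be the components of $x$ in the positive and negative eigenspaces of $A$. Let $b_+$ be the largest eigenvalue of $B$ on the first space and $b_-$ the smallest on the second. Then $B\succeq(1-\alpha M)I$ and $b_+<1<b_-$.

Differentiation gives

$$DN(x)s=G^{-1}(DG(x)s)G^{-1}g .$$

Hence $N(x)$ and $Y(x)-Bx$ are both $O(\|x\|^2)$, with derivatives $O(\|x\|)$. Since $\|x\|/\theta\to0$, it follows that

$$Y(x)=Bx+o(\|x\|),\qquad \Phi(x)=\theta\,\big(Bx+o(\|x\|)\big). \tag{4.2}$$

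The usual stable manifold theorem says nothing here, because the derivative of $\Phi$ vanishes at the saddle. We therefore separate direction from distance and measure distance on a doubly logarithmic scale.

**Lemma 3** Let Assumptions 1 and 2 hold. Write $x=e^{-L}v$ with $\|v_+\|>1/2$ and $\|v\|<2$, and put $\ell=\ln L$. Define $\varepsilon(v,\ell)$ and $\ell^+(v,\ell)$ by

$$\Phi(x)=\theta e^{-L}(Bv+\varepsilon),\qquad \ell^+=\ln\ln(1/\|\Phi(x)_+\|).$$

Then, uniformly in $v$ as $\ell\to\infty$,

$$\varepsilon,\quad \partial_v\varepsilon,\quad \partial_\ell\varepsilon,\quad \partial_v\ell^+\ \to0,\qquad\qquad \partial_\ell\ell^+\to1 .$$

**Proof**
Put

$$\gamma=e^L\|g(x)\|,\qquad \Omega=\omega(L-\ln\gamma),\qquad U=e^{2L}N(x).$$

Then $\theta=e^{-L}\gamma\Omega$, and (2.1) gives

$$\varepsilon=e^L\big(Y(x)-Bx-N(x)\big)+\frac{U}{\gamma\Omega}. \tag{4.3}$$

The first term and its derivatives in $v$ and $L$ are $O(e^{-L})$.

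The quantity $\gamma$ lies between positive constants and $\partial_v\gamma=O(1)$. Also $\partial_L\gamma=O(e^{-L})$, because $g-Gx=O(\|x\|^2)$. By (3.1), therefore,

$$\partial_v\ln(\gamma\Omega)=O(1),\qquad \partial_L\ln(\gamma\Omega)=O(1/L). \tag{4.4}$$

Moreover $U$, $\partial_vU$ and $\partial_LU=e^{2L}(2N-DN\,x)$ are bounded. So the second term of (4.3) and its $v$-derivative are $O(1/\Omega)$. Since $\partial_\ell=L\partial_L$, its $\ell$-derivative is

$$O\big((1+L\|\partial_LU\|)/\Omega\big).$$

This tends to zero if $\omega(L)/L\to\infty$. If instead $f$ is $C^4$, then both $2N(x)$ and $DN(x)x$ equal $A^{-1}\nabla^3f(0)[x,x]+O(\|x\|^3)$. In that case $\partial_LU=O(e^{-L})$ and the same conclusion holds.

Finally, $\ell^+=\ln L^+$, where

$$L^+=2L-\ln(\gamma\Omega)-\ln\|(Bv+\varepsilon)_+\| .$$

By (4.4) and the bounds on $\varepsilon$, we have $L^+=2L+O(\ln L)$, $\partial_LL^+\to2$ and $\partial_vL^+=O(1)$. The claims about $\ell^+$ follow. ∎

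Any point near the origin with $x_+\ne0$ can be written uniquely as $x=e^{-L}(u+\zeta)$, where $u=x_+/\|x_+\|$ and $\zeta=x_-/\|x_+\|$. Let $W$ be the set of points whose whole forward orbit under $\Phi$ stays in the region

$$\|\zeta\|\le\eta,\qquad \ell\ge1/\eta . \tag{4.5}$$

In these coordinates we can apply the cone argument of stable manifold theory (see Shub (1987)).

**Lemma 4** Under Assumptions 1 and 2, $W$ is null when $\eta$ is small enough.

**Proof**
Here $o(1)$ denotes a quantity tending to zero with $\eta$. Take two points of $W$, distinguished by a prime, and put $d=\|\zeta-\zeta'\|\le2\eta$. Suppose that

$$\|u-u'\|\le d,\qquad |\ell-\ell'|\le d . \tag{4.6}$$

Let $w=B(u+\zeta)+\varepsilon$ and $\nu=\|w_+\|$. The image under $\Phi$ has coordinates $u^+=w_+/\nu$ and $\zeta^+=w_-/\nu$.

The segment joining $(u+\zeta,\ell)$ to $(u'+\zeta',\ell')$ lies in the domain of Lemma 3. Hence $\|\varepsilon-\varepsilon'\|=o(1)d$, and

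$$\|w_+-w'_+\|\le(b_++o(1))d,\qquad \|w_--w'_-\|\ge(b_--o(1))d .$$

We also have $1-\alpha M-o(1)\le\nu\le b_++o(1)$, $|\nu-\nu'|\le d$ and $\|w'_-\|=o(1)$. Therefore the images satisfy

$$d^+\ge(b_--o(1))\frac d\nu,\qquad \|u^+-u'^+\|\le(b_++o(1))\frac d\nu,\qquad |\ell^+-\ell'^+|\le(1+o(1))d .$$

The middle bound uses $\|a/\|a\|-a'/\|a'\|\|\le\|a-a'\|/\min(\|a\|,\|a'\|)$, and the last uses Lemma 3.

For small $\eta$ the images again satisfy (4.6), and $d^+\ge b_-d$. Since $d\le2\eta$ along the whole of both orbits, we must have $d=0$.

Two points with the same $x_+$ satisfy (4.6). So $W$, which is a Borel set, contains at most one point for each value of $x_+$. It is null by Fubini's theorem. ∎

**Lemma 5** Under Assumption 1, if the iterates converge to the saddle without reaching it, then one of them lies in $W$.

**Proof**
Since the values of $f$ decrease, they are all at least $f(0)$. Hence $x_j^TAx_j\ge-o(\|x_j\|^2)$, so that $\zeta_j$ is eventually defined and bounded.

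By (4.2), whichever candidate is chosen,

$$\|\zeta_{j+1}\|\ge\frac{b_-\|\zeta_j\|-o(1)}{b_++o(1)} .$$

Thus $S=\limsup\|\zeta_j\|$ satisfies $S\ge(b_-/b_+)S$, and so $\zeta_j\to0$.

Now (4.2) shows that $f(Y(x_j))-f(0)\ge c\|x_j\|^2$ for some $c>0$ and all large $j$. On the other hand, $f(\Phi(x_j))-f(0)=o(\|x_j\|^2)$. From some iteration onwards, therefore, the algorithm applies $\Phi$ and stays in (4.5). ∎

**Theorem 1** Under Assumptions 1 and 2, the following hold for all but countably many $\alpha\in(0,1/M)$.

*(a)* The starting points from which Algorithm A converges to, or stops at, a nondegenerate stationary point other than a local minimizer form a null set.

*(b)* Suppose in addition that the level sets of $f$ are bounded and that all its stationary points are nondegenerate. Then, from almost every starting point, Algorithm A converges to a local minimizer at the rate (4.1).

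**Proof**
Take $\alpha$ as in Lemma 2. Nondegenerate stationary points are isolated, so there are countably many of them.

A sequence with decreasing values of $f$ can converge to a strict maximizer only by reaching it. By Lemma 5, a sequence converging to a nondegenerate saddle either reaches it or enters the corresponding set $W$. The starting points in *(a)* therefore lie in countably many iterated preimages of null sets. Lemmas 2 and 4 prove *(a)*.

For *(b)*, Lemma 1 gives $g(x_j)\to0$. The iterates thus approach the finite set of stationary points in the initial level set. Near each of these points $\|x^+-x\|=O(\|g\|)$, so the sequence converges to just one of them. Now apply *(a)* and Lemma 1. ∎

We can also bound the number of iterations needed to descend below a nearby saddle.

**Corollary** Let Assumption 1 hold, let $x^*$ be a nondegenerate saddle with least Hessian eigenvalue $-\mu$, and let $0<\tau<1$. Suppose $x_0$ is uniformly distributed in a sufficiently small ball about $x^*$. Then, with probability at least $1-\tau$, we have $f(x_j)<f(x^*)$ for

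$$j=\left\lceil \frac{\ln\big(\tau^{-1}\sqrt{2nM/\mu}\big)}{\ln(1+\alpha\mu)}\right\rceil .$$

**Proof**
Take $x^*=0$. With probability at least $1-\tau$, the component of $x_0$ along a fixed eigenvector for $-\mu$ has size at least $\tau\|x_0\|/\sqrt n$. In that case $y=B^jx_0$ satisfies

$$y^TAy\le\big(M-\mu(1+\alpha\mu)^{2j}\tau^2/n\big)\|x_0\|^2\le-M\|x_0\|^2 .$$

By (4.2), $x_j$ is a positive multiple of $y+o(\|x_0\|)$, and the result follows. ∎

## 5 The barrier at quadratic convergence

Fix a quadratically convergent, purely iterative method of depth $k$, and let $n\ge4k+9$. We construct a function on which the error of the Newton step repeatedly moves the iterate into a new subspace. On each of these subspaces the function looks convex and almost quadratic.

### 5.1 The test function

After multiplying objective functions by a constant, we may take $M=4$. Let $C$ and $\delta$ be the constants in (3.2) for $m=1/2$ and $H=1$.

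Let $h>0$ be small. We apply the method to $h^2f(x/h)$ and describe its iterates in the variable $x/h$. This gives a method of the same depth for $f$. For it, (3.2) becomes

$$\|x^+-\tilde x\|\le Ch\|x-\tilde x\|^2\quad\text{whenever }\|x-\tilde x\|\le\delta/h, \tag{5.1}$$

on every function with $I/2\preceq G\preceq4I$, an $h$-Lipschitz Hessian and minimizer $\tilde x$. Constants implied by $O(\cdot)$ below depend only on $k$, $n$ and $C$.

Put $d=k+2$. Split a vector $y\in\mathbb R^n$ into four blocks $y_0,\dots,y_3\in\mathbb R^d$, indexed modulo 4, and a remainder whose last entry is $z$. Let $D$ be a $d\times d$ diagonal matrix with distinct entries in $[1,2]$. Let $b\in\mathbb R^d$ be a unit vector with no zero entry, and let $b^{(i)}$ have $b$ in block $i$ and zeros elsewhere. Define

$$A=\mathrm{diag}(D,D,D,D,1,\dots,1,-1),\qquad T(y)=\sum_{j=0}^3(b^Ty_j)^2\,(b^TDy_{j+1}),$$

$$f(y)=y^TAy/2+\psi(z)+c\,\chi(y)T(y)+\varphi(y). \tag{5.2}$$

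The remaining ingredients are as follows.

- $\psi$ is smooth and vanishes near zero, with $0\le\psi''\le2$ and $\psi''=2$ for large $|z|$.
- $\chi$ is smooth, equals 1 near the origin and vanishes outside the unit ball.
- $c>0$ is fixed so that the Hessian of $c\chi T$ has norm at most 1.
- $\varphi$ is *any* $C^3$ function whose first three derivatives are bounded by $h^2$.

For small $h$, the function $f$ has bounded level sets and $\|G\|\le4$. It has a nondegenerate saddle $x^*=O(h^2)$ with exactly one negative Hessian eigenvalue.

Let $\mathcal C_i$ be the open set of points $x=x^*+r(b^{(i)}+w)$ with

$$0<r<r_0,\qquad \|w\|<h^{0.8},\qquad \|w_{i-1}\|<h^{0.9},\qquad \|w_{i+1}\|<h^{1.5}. \tag{5.3}$$

We choose $r_0\le h^2$ so small that, at all such points, the shifts are at most $h^2$ in size and $2\|g\|\le\delta/h$. On $\mathcal C_i$ we have

$$G=A+O(h^2),\qquad g/r=A(b^{(i)}+w)+O(h^2). \tag{5.4}$$

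### 5.2 One iteration on the test function

Throughout this subsection, $x\in\mathcal C_i$ and $h$ is sufficiently small.

**Lemma 6** There is a subspace $K$ of dimension $d$ which contains $p$ and every vector generated by the method at $x$. For each unit vector $s\in K$, the part of $s$ outside block $i$ is $O(h^{0.8})$, and $s_{i+1}=O(h^{1.5})$.

**Proof**
Let $\pi(t)$ be the product of the factors $t+\lambda$ over the solves performed, and let $e\le k$ be its degree. By (5.4), none of the matrices $G+\lambda I$ is singular.

By induction on the operations, every vector generated has the form $Q(G)\pi(G)^{-1}g$ for a polynomial $Q$ of degree at most $k$. Hence these vectors, and also $p$, lie in the span $K$ of

$$v^{(j)}=G^{j-1}\pi(G)^{-1}g/r=A^{j-e}(b^{(i)}+w)+O(h^2),\qquad j=0,\dots,d-1 .$$

The vectors $D^{j-e}b$ form a basis of $\mathbb R^d$, by the Vandermonde determinant. The $i$th blocks of the $v^{(j)}$ are small perturbations of this basis. So the $v^{(j)}$ are independent, and a unit vector in $K$ has bounded coefficients with respect to them. Since $A$ is block diagonal, the estimates follow from (5.3). ∎

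The next step is an indistinguishability argument of the kind used by Nemirovsky & Yudin (1983).

**Lemma 7** The Hessian of $f$ is positive definite on $K$, and the point chosen by the method satisfies

$$x^+-x-p\in K,\qquad \|x^+-x-p\|=O(hr^2). \tag{5.5}$$

**Proof**
We first examine $f$ on the whole of $x+K$. For a unit vector $s\in K$, Lemma 6 gives $T(s)=O(h^{1.5})$. Indeed, the term $j=i$ contains the factor $b^TDs_{i+1}$, and every other term contains the square of a quantity which is $O(h^{0.8})$.

Since $x=O(h^2)$ and $\chi$ has bounded support, the derivatives of $\chi T$ of orders two and three along $K$ are $O(h^{1.5})$ everywhere on $x+K$. Those of $\psi(z)$ are $O(h^{1.6})$, and those of $\varphi$ are $O(h^2)$. So the restriction of $f$ to $x+K$ has an $h$-Lipschitz Hessian, with eigenvalues within $O(h^{0.8})$ of $[1,2]$.

Let $P$ be the orthogonal projector onto $K$. With $G=G(x)$, define

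$$\tilde f(x+s)=f(x+Ps)+(Ps)^TG(I-P)s+\|(I-P)s\|^2/2 .$$

By Lemma 6, $P$ is within $O(h^{0.8})$ of the projector onto block $i$, which commutes with $A$. Hence $(I-P)GP=O(h^{0.8})$. It follows that the Hessian of $\tilde f$ lies between $I/2$ and $4I$ everywhere and is $h$-Lipschitz.

Now $\tilde f=f$ on $x+K$, and the gradient of $\tilde f$ at $x$ is $Pg=g$. Its Hessian $\tilde G$ at $x$ satisfies $\tilde Gv=Gv$ for every $v\in K$. Each product requested by the method therefore has the same result for both functions. So does each solve, because its solution lies in $K$ and $\tilde G+\lambda I$ is nonsingular. By induction, the method makes the same choices on $\tilde f$ as on $f$ and returns the same $x^+$.

The minimizer $\tilde x$ of $\tilde f$ satisfies $\|x-\tilde x\|\le2\|g\|=O(r)$. Thus (5.1) gives $x^+-\tilde x=O(hr^2)$. The Newton step for $\tilde f$ is also $p$, since $p\in K$. The standard Newton estimate then gives $x+p-\tilde x=O(hr^2)$. Subtraction proves the norm bound in (5.5), and membership of $K$ follows from Lemma 6. ∎

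**Lemma 8** Any point $x^+$ satisfying (5.5) lies in $\mathcal C_{i+1}$, with parameter $r^+=O(r^2)$.

**Proof**
Put $y=b^{(i)}+w$. Near $x^*$ we have $\nabla^3f=c\nabla^3T+O(h^2)$, and therefore

$$x+p-x^*=G^{-1}\big(G(x-x^*)-g\big)=cr^2\big(A^{-1}\nabla T(y)+O(h^2)\big).$$

By (5.5), it follows that

$$\frac{x^+-x^*}{cr^2}=A^{-1}\nabla T(y)+s+O(h^2), \tag{5.6}$$

where $s\in K$ and $\|s\|=O(h)$. By Lemma 6, the part of $s$ outside block $i$ is $O(h^{1.8})$.

Block $j$ of $A^{-1}\nabla T(y)$ is

$$(b^Ty_{j-1})^2\,b+2(b^Ty_j)(b^TDy_{j+1})\,D^{-1}b ,$$

and its remaining entries vanish. Using (5.3), the parts of (5.6) are as follows.

| Part | Value |
|---|---|
| block $i+1$ | $(1+b^Tw_i)^2\,b+O(h^{1.8})$ |
| block $i$ | $O(h)$ |
| block $i-1$ | $O(h^{0.9})$ |
| block $i+2$ | $O(h^{1.7})$ |
| remainder | $O(h^{1.8})$ |

Set $r^+=cr^2(1+b^Tw_i)^2$, which is less than $r/2$. Then $x^+=x^*+r^+(b^{(i+1)}+w^+)$, where

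$$\|w^+\|=O(h^{0.9}),\qquad \|w^+_i\|=O(h),\qquad \|w^+_{i+2}\|=O(h^{1.7}).$$

For small $h$ these bounds imply (5.3) with $i+1$ in place of $i$. ∎

**Theorem 2** Let $k\ge1$, $n\ge4k+9$ and $M>0$. For every quadratically convergent, purely iterative method of depth $k$ on $\mathbb R^n$, there is a $C^\infty$ function with the following properties.

*(a)* It has $\|G\|\le M$, bounded level sets and only nondegenerate stationary points.

*(b)* The method converges to one of its saddle points from a nonempty open set of starting points.

*(c)* Property *(b)* persists under every $C^3$ perturbation whose first three derivatives are uniformly small enough.

**Proof**
Fix $h$ small enough for Lemmas 6–8. For every admissible $\varphi$ in (5.2), the iterates starting in $\mathcal C_0$ pass through $\mathcal C_1,\mathcal C_2,\dots$ cyclically and converge to $x^*$.

By Sard's theorem there is a linear $\varphi$, with gradient smaller than $h^2/2$, for which all stationary points of $f$ are nondegenerate. Any sufficiently small perturbation of this $\varphi$ is still admissible. Undoing the two rescalings completes the proof. ∎

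The function in Theorem 2 depends on the method only through $k$ and $C$. Choosing a parameter of the method at random therefore does not help, if $C$ can be taken independent of that parameter.

The two algorithms of Bartholomew-Biggs (2003) are outside the class of section 3.3, since they read the inertia and one of them stores a radius. With the provisos of section 2.1, however, the same function defeats them. By Lemma 7 the model is strictly convex in their search plane, so the subproblem with unit radius returns $p$. For small $r_0$ this step passes their acceptance tests, and the stored radius does not restrict the next, much shorter, step. Lemma 8 then applies at every iteration.

## 6 Discussion and Conclusions

The two theorems locate the threshold exactly for purely iterative methods on smooth functions in high enough dimension. Suppose we ask for an error bound

$$\|x^+-x^*\|\le\omega_0(r)\,r^2,\qquad r=\|x-x^*\|\ \text{small},$$

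on each of the classes in (3.2). If $\omega_0$ is bounded, no fixed number of Hessian products and solves prevents attraction to saddles. If $\omega_0(r)\to\infty$ as $r\to0$, however slowly, one unmodified solve is enough. We then use Algorithm A with a sufficiently slowly growing $\omega$ and with $\alpha$ drawn once from the uniform distribution on $(0,1/M)$. Because convergence is R-quadratic, the final phase still takes only $\log_2\ln(1/\epsilon)+O(1)$ iterations to reach accuracy $\epsilon$.

Theorem 1 is a result in exact arithmetic, and we report no numerical tests. The iterates can come extremely close to a saddle before passing below it. A stopping test on $\|g\|$ could end the run there, and fixed-length gradient steps may take a long time to move away. The theorem also requires a bound on $\|G\|$, and it says nothing about saddles with a singular Hessian.

Theorem 2 does not apply to methods which act on the inertia, carry information between iterations, probe random directions, use shifts which do not vanish with $g$, or evaluate further full gradients. It shows that some such resource is needed if Q-quadratic convergence and almost sure avoidance of saddles are both required.

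A natural next case is constrained optimization. Bartholomew-Biggs (2003) proposes combining the solution of an unmodified KKT system with the steepest descent vector of a penalty function. It remains open whether stopping short of the KKT step, as in (2.1), gives almost sure convergence to constrained minimizers without inertia control.

## 7 References

Bartholomew-Biggs, M.C., A Newton method with a two-dimensional line search, Advanced Modeling and Optimization, Vol 5, No 3, 2003.

Castera, C., Inertial Newton algorithms avoiding strict saddle points, arXiv:2111.04596, 2021.

Chiang, N.-Y. and Zavala, V.M., An inertia-free filter line-search algorithm for large-scale nonlinear programming, Computational Optimization and Applications, Vol 64, pp 327–354, 2016.

Evans, L.C. and Gariepy, R.F., "Measure Theory and Fine Properties of Functions", CRC Press, 1992.

Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I. and Recht, B., First-order methods almost always avoid strict saddle points, Mathematical Programming, Vol 176, pp 311–337, 2019.

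McMullen, C., Families of rational maps and iterative root-finding algorithms, Annals of Mathematics, Vol 125, pp 467–493, 1987.

Moré, J.J. and Sorensen, D.C., On the use of directions of negative curvature in a modified Newton method, Mathematical Programming, Vol 16, pp 1–20, 1979.

Muşat, A.-A. and Boumal, N., Gradient descent avoids strict saddles with a simple line-search method too, arXiv preprint, 2025.

Nemirovsky, A.S. and Yudin, D.B., "Problem Complexity and Method Efficiency in Optimization", Wiley, 1983.

Paternain, S., Mokhtari, A. and Ribeiro, A., A Newton-based method for nonconvex optimization with fast evasion of saddle points, SIAM Journal on Optimization, Vol 29, pp 343–368, 2019.

Powell, M.J.D., A new algorithm for unconstrained optimization, *in* "Nonlinear Programming" (edited by J. Rosen, O. Mangasarian and K. Ritter), Academic Press, 1970.

Royer, C.W., O'Neill, M. and Wright, S.J., A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization, Mathematical Programming, Vol 180, pp 451–488, 2020.

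Shub, M., "Global Stability of Dynamical Systems", Springer-Verlag, 1987.

Truong, T.T., To, T.D., Nguyen, T.H., Nguyen, T.H., Nguyen, H.P. and Helmy, M., A fast and simple modification of Newton's method helping to avoid saddle points, arXiv:2006.01512, 2020.
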